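# An Optimal Bound on Passes Times Memory for Learning from Noisy Fixed-Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns showed that learnability in the Statistical Query (SQ) model implies learnability under random classification noise. We prove a converse for learners of small memory that may read their sample any number of times, always in the same order. Let $d$ be the strong SQ dimension of a concept class under a fixed distribution, and let the noise rate be $(1-\delta)/2$ with $\delta\le 1/2$. A learner with $p$ passes and $b$ bits of memory needs either $d^{\Omega(1)}$ examples or $pb=\Omega(\log^2 d/\delta^2)$. For parities on $n$ bits the bound is $pb=\Omega(n^2/\delta^2)$. In this case it holds for all $0<\delta\le1$, and the product $pb$ is optimal up to a constant factor. As a consequence, a class is strongly SQ learnable if and only if it can be learned at every noise rate from polynomially many examples with $pb\le \mathrm{poly}(n,1/\varepsilon)\cdot\delta^{-2+\alpha}$ for some constant $\alpha>0$. This fails for $\alpha=0$. We also characterize the distribution-free case, for instances and concepts of polynomial description length. All results are unconditional, and running time is not counted.

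## 1 Introduction

Much of the interest in the SQ model comes from Kearns' theorem [12]: an SQ learner can be run on examples whose labels are flipped independently with probability $(1-\delta)/2$, at a cost polynomial in $1/\delta$. For a fixed distribution, the reach of the model is well understood. Blum et al. [2] characterized weak learnability by the SQ dimension. Simon [16] characterized strong learnability by a strong SQ dimension, which was later simplified by Szörényi [18] and Feldman [6].

One would like these dimensions to describe noise-tolerant learning itself. Some restriction on the learner is necessary for that. A learner that stores its sample can learn every class of moderate size despite the noise [1]. Even polynomial-time learners can beat the SQ model when the noise rate is constant [3].

The restriction studied here is memory. Storing the sample takes a number of bits proportional to $\delta^{-2}$, whereas Kearns' simulation pays only $O(\log(1/\delta))$ bits for the noise. We show that there is nothing in between. Suppose that a learner with polynomially many examples saves any power of $1/\delta$ over storing the sample. Then the class is strongly SQ learnable. This remains true if the learner makes many passes over the sample in a fixed order, provided that we charge it for passes times memory. It applies, for instance, to training a model for several epochs in a fixed order with an arbitrary update rule, where the memory consists of the weights and the state of the optimizer.

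The result follows from a lower bound of $\Omega(\log^2d/\delta^2)$ on passes times memory, valid for $\delta\le 1/2$ and up to $d^{1/100}$ examples, where $d$ is the strong SQ dimension.

*Earlier memory bounds:* The following table lists lower bounds for parities on $n$ bits. Each holds for up to $2^{\Omega(n)}$ examples.

| Source | Passes | Noise | Memory |
|---|---|---|---|
| Raz [14] | $1$ | none | $\Omega(n^2)$ |
| Garg, Kothari, Liu and Raz [8] | $1$ | any $\delta$ | $\Omega(n^2/\delta)$ |
| Recent preprints [20, 21] | $1$ | any $\delta$ | $\Omega(n^2/\delta^2)$ |
| Lyu, Tal, Wu and Yang [13], improving [10] | $O(1)$ | none | $\Omega(n^2)$ |
| Recent preprint [19] | any $p$ | none | $\Omega(n^2/p)$ |
| This paper | any $p$ | any $\delta$ | $\Omega(n^2/(p\delta^2))$ |

The last row contains the others, and we claim no novelty for its cases $p=1$ and $\delta=1$. The noise-free bounds become empty once $p$ exceeds $n^2$. Ours defeats any prescribed polynomial budget of passes and memory at a suitable $\delta=1/\mathrm{poly}(n)$.

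One-pass bounds for more general learning problems appear in [15, 9, 8, 21]. For a single pass and weak learning, a converse to Kearns' theorem with threshold $\delta^{-1}$ can be read off from [8, 9]. Steinhardt, Valiant and Wager [17] relate the SQ model to learners that extract few bits from each example. Gonen, Lovett and Moshkovitz [11] relate the SQ dimension to bounded-memory learning without noise.

*Techniques:* We center a hard subclass at its average, as Simon does. We stop a computation when it has gathered too much evidence for the target, an idea due to Raz [15]. Viewing several passes as one pass of a wider program is familiar from [10, 13].

The main new step (Lemma 4) bounds the evidence contained in a state of $B$ bits by the evidence contained in $O(1+B/\log d)$ of the actual examples. We then control all small sets of examples at once, by an analogue of Chang's lemma [5] for random samples (Lemma 3). The resulting one-pass bound holds for every state that is not extremely unlikely. This is what allows us to carry it over to many passes.

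*Structure of the paper:* Section 2 fixes the models. Section 3 recalls the strong SQ dimension and the known upper bounds. Section 4 states and proves the new results.

## 2 Definitions and Notations

*Concept Learning:* Let $X$ be a finite set, $D$ a distribution on $X$, and $\mathcal F$ a class of at least two functions $X\to\{\pm1\}$. We write $\langle h,h'\rangle_D=\mathbb E_{x\sim D}[h(x)h'(x)]$. The *error* of a hypothesis $h:X\to\{\pm1\}$ for the target $f_*$ is $\Pr_D[h\ne f_*]=(1-\langle h,f_*\rangle_D)/2$. A *parameterized class* is a sequence $(\mathcal F_n)$ with domains $X_n$ and, unless stated otherwise, known distributions $D_n$.

*The SQ Model:* A *query* is a function $h:X\to[-1,1]$. It is answered by an arbitrary number within the *tolerance* $\tau$ of $\langle h,f_*\rangle_D$. For known $D$, this is equivalent to Kearns' definition [4]. A parameterized class is *strongly SQ learnable* if a deterministic learner reaches error $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ queries of tolerance $1/\mathrm{poly}(n,1/\varepsilon)$.

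*Noisy Examples:* Let $0<\delta\le1$. A *$\delta$-example* for $f_*$ is a pair $(x,y)$, where $x\sim D$, and $y=f_*(x)$ with probability $(1+\delta)/2$ and $y=-f_*(x)$ otherwise.

*Multi-Pass Learners:* Let $N,p,b\ge1$. A deterministic *$(N,p,b)$-learner* has states in $\{0,1\}^b$, one of which is initial. It reads a sequence $z_1,\dots,z_N$ from left to right, and it does so $p$ times. Each new state is an arbitrary function of the old state, the current example, its position, and the number of the pass. The last state determines the hypothesis. A randomized learner is a distribution over deterministic ones.

A learner *learns $\mathcal F$ to error $\varepsilon$ from $\delta$-examples* if, for every target in $\mathcal F$, it reaches error at most $\varepsilon$ with probability at least $2/3$ on independent $\delta$-examples. It may depend on $\mathcal F,D,\varepsilon,\delta$. It is *distribution-free* if the same learner works for every $D$.

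*Facts from Probability Theory:* We use Hoeffding's inequality in the following form. The average of $\kappa$ independent random variables with values in $[-1,1]$ exceeds its mean by $\beta$ or more with probability at most $e^{-\kappa\beta^2/2}$. The same holds for deviations below the mean. We write $\log$ for the binary logarithm and $1_U$ for the indicator function of a set $U$.

## 3 Known Upper Bounds

We use the strong SQ dimension in the form given to it by Szörényi [18], up to normalization.

**Definition 1 (Strong SQ Dimension).** $\mathrm{SQDim}^*_{\mathcal F,D}(\varepsilon)$ is the largest $d$ for which there are $f_1,\dots,f_d\in\mathcal F$ and $c\in[-1,1]$ such that, for all $i\neq j$,
$$\Pr_D[f_i\ne f_j]>\varepsilon\qquad\text{and}\qquad|\langle f_i,f_j\rangle_D-c|\le 1/d\ .$$

The next lemma is essentially from [18]. We include the proof because we need the learner to work with an approximate correlation matrix.

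**Lemma 1.** *Let $d\ge\mathrm{SQDim}^*_{\mathcal F,D}(\varepsilon)$ be an integer and let $\tau=1/\lceil4(d+1)+2/\varepsilon\rceil$. Then $\mathcal F$ can be learned to error $2\varepsilon$ with $d/\tau+1$ queries of tolerance $\tau$. All the learner needs to know about $D$ is a matrix $\hat C$ with $|\hat C[f,f']-\langle f,f'\rangle_D|\le\tau$ for all $f,f'\in\mathcal F$.*

*Proof.* In round $i$, choose $f_i\in\mathcal F$ with $|\hat C[f_j,f_i]-c_j|\le2\tau$ for all $j<i$. The target is always a possible choice. Query $f_i$ and let $c_i$ be the answer, clipped to $[-1,1]$. If $c_i\ge1-2\varepsilon-3\tau$, output $f_i$. Its error is at most $\varepsilon+2\tau\le2\varepsilon$.

If round $j$ is not the last one and $i>j$, then $|\langle f_j,f_i\rangle_D-c_j|\le3\tau$, and hence $\Pr_D[f_j\ne f_i]>\varepsilon$. Divide $[-1,1]$ into $1/\tau$ intervals of length $2\tau$. Suppose that $d+1$ rounds other than the last had their answers in one interval. The pairwise correlations of their queries would be within $4\tau\le1/(d+1)$ of its midpoint, contrary to the choice of $d$. □

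Part 1 of the following lemma is Kearns' simulation [12]. Part 2 combines it with the halving strategy of [16]; see [17, 7] for related simulations.

**Lemma 2.** *Suppose that $\mathcal F$ can be learned to error $\varepsilon$ with $q\ge2$ queries of tolerance $\tau\le1/2$. Then it can be learned to error $\varepsilon$ from $\delta$-examples in one pass, with success probability $9/10$, using either*

1. *$O(q\log q/(\tau\delta)^2)$ examples and $O(q\log(1/\tau)+\log(1/\delta))$ bits, or*
2. *$\mathrm{poly}(q,1/\tau,\log|\mathcal F|)/\delta^2$ examples and $O(\log|\mathcal F|\cdot\log(q/\tau)+\log(1/\delta))$ bits.*

*Proof.* We have $\mathbb E[y\,h(x)]=\delta\langle h,f_*\rangle_D$. Round $h(x)$ randomly to $\pm1$ and keep one counter. With $O(\log q'/(\tau\delta)^2)$ examples per query, we obtain estimates for $q'$ queries that lie on a grid of width $\tau/4$ and, with probability $9/10$, are all accurate to $\tau/4$. For part 1, store all estimates.

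For part 2, maintain a version space $\mathcal V$, initially $\mathcal F$. Run the SQ learner and answer each query $h$ by a median of the numbers $\langle h,f\rangle_D$, $f\in\mathcal V$. If the median is within $\tau/2$ of the estimate, it is a legal answer. Otherwise record the index of the query and the estimate, delete from $\mathcal V$ every $f$ for which $\langle h,f\rangle_D$ is more than $\tau/4$ away from the estimate, and restart the SQ learner. The target survives and at least half of $\mathcal V$ is deleted, so there are at most $\log|\mathcal F|$ restarts. The records determine $\mathcal V$, and $\mathcal V$ determines the simulated run. □

Finally, a learner can store $O(\log|\mathcal F|/(\varepsilon\delta)^2)$ examples and output the concept that agrees best with them [1]. By Hoeffding's inequality, this learns any class to error $\varepsilon$ in one pass with
$$b=O\left(\frac{\log|\mathcal F|\cdot\log(2|X|)}{\varepsilon^2\delta^2}\right)\ .\tag{1}$$

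## 4 Noise-Tolerant Learning in Many Passes

We compare a run of the learner on noisy examples with a run on examples that do not depend on the target. The aim is to show that the likelihood ratio of the last state is rarely large. There are three steps.

- In a typical sample, every small set of examples has a small likelihood ratio for almost all targets.
- A state of a one-pass program carries no more evidence than a small set of its examples, as long as we stop the program whenever the likelihood ratio becomes large.
- In a multi-pass run, we apply this stopping rule to every segment of the sample and examine the first stop.

### 4.1 Central Definitions and Main Results

Throughout, $d_0$ is a sufficiently large absolute constant. We have not optimized any constants.

**Theorem 1.** *Let $d=\mathrm{SQDim}^*_{\mathcal F,D}(2\varepsilon)\ge d_0$ and $0<\delta\le1/2$. Consider a randomized $(N,p,b)$-learner with*
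$$N\le d^{1/100}\qquad\text{and}\qquad pb\le10^{-11}\cdot\frac{\log^2d}{\delta^2}\ .$$
*For some target in $\mathcal F$, the probability that it reaches error at most $\varepsilon$ from $\delta$-examples is at most $2d^{-1/100}$.*

Some polynomial bound on $N$ is necessary. By Lemma 1 and part 2 of Lemma 2, the memory need only grow like $\log(1/\delta)$ once $\delta^2N$ is a large enough polynomial in the strong SQ dimension, $1/\varepsilon$ and $\log|\mathcal F|$. Parities show that the bound on $pb$ is optimal. For them we can also drop the assumption $\delta\le1/2$.

**Corollary 1.** *Let $2^n\ge d_0$ and $0<\delta\le1$. An $(N,p,b)$-learner with $N\le2^{n/100}$ and $pb\le10^{-9}n^2/\delta^2$ identifies a random parity on $n$ bits from uniformly distributed $\delta$-examples with probability at most $2\cdot2^{-n/100}$. For $\delta\ge2^{-n/300}$, the least value of $pb$ that suffices with $2^{n/100}$ examples is therefore $\Theta(n^2/\delta^2)$.*

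The converse to Kearns' theorem is the implication from 4 to 2 in the next result. The equivalence of 1 and 2 is known [16, 18].

**Theorem 2.** *For a parameterized class with fixed distributions $D_n$, the following are equivalent.*

1. *$\mathrm{SQDim}^*_{\mathcal F_n,D_n}(\varepsilon)\le\mathrm{poly}(n,1/\varepsilon)$.*
2. *The class is strongly SQ learnable.*
3. *For all $n,\varepsilon,\delta$, the class $\mathcal F_n$ can be learned to error $\varepsilon$ from $\delta$-examples with*
$$p=1,\qquad N\le\mathrm{poly}(n,1/\varepsilon)/\delta^2,\qquad b\le\mathrm{poly}(n,1/\varepsilon)+O(\log(1/\delta))\ .$$
4. *There is a constant $\alpha>0$ such that, for all $n,\varepsilon,\delta$, the class $\mathcal F_n$ can be learned to error $\varepsilon$ from $\delta$-examples with*
$$N\le\mathrm{poly}(n,1/\varepsilon,1/\delta),\qquad pb\le\mathrm{poly}(n,1/\varepsilon)\cdot\delta^{-2+\alpha}\ .$$

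Suppose that $\log|X_n|$ and $\log|\mathcal F_n|$ are polynomially bounded. By (1), the bounds in condition 4 can then always be met with $\alpha=0$. So the infimum of the achievable exponents of $1/\delta$ in $pb$ is either $0$ or $2$, and the strong SQ dimension decides which.

**Theorem 3.** *Let $\log|X_n|$ and $\log|\mathcal F_n|$ be polynomially bounded in $n$. For distribution-free learners, each of conditions 3 and 4 is equivalent to*
$$\sup_D\ \mathrm{SQDim}^*_{\mathcal F_n,D}(\varepsilon)\le\mathrm{poly}(n,1/\varepsilon)\ .$$

This condition is strictly weaker than distribution-free SQ learnability, as Feldman's example of lines over a finite field shows [7].

All lower bounds will be derived from one statement about families of distributions. Let $\mathcal G$ be a finite set with a distribution $\mu$. For real functions on $\mathcal G$, we write $\langle w,w'\rangle=\mathbb E_{f\sim\mu}[w(f)w'(f)]$. Let $P$ be a distribution with finite support $Z$.

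**Definition 2 (Flat Families).** A family $(P_f)_{f\in\mathcal G}$ of distributions on $Z$ is *$(d,\rho)$-flat* if $P_f(z)=(1+a_z(f))P(z)$, where $|a_z(f)|\le\rho$ for all $z$ and $f$, and
$$\mathbb E_{z\sim P}\,\langle w,a_z\rangle^2\le\frac{\rho^2}{d}\,\langle w,w\rangle\qquad\text{for all }w:\mathcal G\to\mathbb R\ .\tag{2}$$

We let $\Pr_*$ refer to drawing $f\sim\mu$ and then $z_1,\dots,z_N$ independently from $P_f$. We let $\Pr_0$ refer to drawing $f\sim\mu$ and, independently of $f$, drawing $z_1,\dots,z_N$ independently from $P$. Product measures are again denoted by $P$ and $P_f$.

**Theorem 4.** *Consider a $(d,\rho)$-flat family with $d\ge d_0$ and $0<\rho\le2$, and a deterministic $(N,p,b)$-learner with $N\le d^{1/100}$ and $pb\le10^{-9}\log^2d/\rho^2$. Let $R$ be the list of its states at the ends of the $p$ passes. Then, for every set $E$,*
$$\Pr\nolimits_*[(R,f)\in E]\le d^{1/100}\cdot\Pr\nolimits_0[(R,f)\in E]+d^{-1/100}\ .$$

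### 4.2 A Detour on Typical Samples and One-Pass Programs

We keep the assumptions of Theorem 4 and set
$$m=d^{1/100},\qquad\gamma=m^{-12},\qquad k=\left\lceil\frac{16pb}{\log d}\right\rceil+16\ .$$
Thus $N\le m$, and $m$ is large. Moreover $\rho^2k\le16\cdot10^{-9}\log d+68\le4\cdot10^{-8}\ln d$. We shall use $k$ only through the two inequalities
$$d^{-k/8}\le2^{-2pb}d^{-2}\qquad\text{and}\qquad\exp\left(18\rho\sqrt{k\ln d}\right)\le m/2\ .\tag{3}$$

**Definition 3 (Typical Samples).** A sequence $(z_t)$ of points of $Z$ is *typical* if, for every set $T$ of its positions,
$$\mu\Big\{f:\ \sum_{t\in T}a_{z_t}(f)>9\rho\sqrt{|T|\ln d}\Big\}<\gamma\ .\tag{4}$$

Every subsequence of a typical sequence is typical. There are too many sets $T$ for a union bound, so the following proof counts tuples of targets instead.

**Lemma 3.** *Under $P$, the sequence $z_1,\dots,z_N$ is typical with probability at least $1-m^{-70}$.*

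*Proof.* Call $U\subseteq\mathcal G$ *large* if $\mu(U)\ge\gamma$. For large $U$, put
$$A_U(z)=\frac{\langle1_U,a_z\rangle}{\rho\,\mu(U)}\ .$$
This is the mean of $a_z(f)/\rho$ when $f$ is drawn from $\mu$ conditioned on $U$. Fix $\kappa\in\{1,\dots,N\}$ and let $\beta=\sqrt{2\ln d/\kappa}$. Let $B_\kappa$ be the event that some large $U$ satisfies $A_U(z_t)>3\beta$ for at least $\kappa$ positions $t$.

For a tuple $\varphi=(f_1,\dots,f_\kappa)\in\mathcal G^\kappa$, define
$$Z_\varphi=\Big\{z\in Z:\ \frac1{\kappa\rho}\sum_{i=1}^\kappa a_z(f_i)>2\beta\Big\}\ .$$
Call $\varphi$ *thin* if $P(Z_\varphi)\le8m^{-87}$. Given the sample, let $Y$ be the $\mu^\kappa$-measure of the set of thin tuples $\varphi$ such that $z_t\in Z_\varphi$ for at least $\kappa$ positions $t$. Thinness does not depend on the sample. Therefore
$$\mathbb E[Y]\le(8Nm^{-87})^\kappa\ .$$

We claim that $B_\kappa$ implies $Y\ge\gamma^\kappa/2$. Let $U$ witness $B_\kappa$, and draw the entries of $\varphi$ independently from $\mu$ conditioned on $U$. By (2) and Markov's inequality,
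$$P\{z:A_U(z)>\beta\}\le\frac1{d\,\mu(U)\,\beta^2}\le\frac N{d\gamma}\le m^{-87}\ .$$
By Hoeffding's inequality, a point with $A_U(z)\le\beta$ lies in $Z_\varphi$ with probability at most $1/d$. Hence $P(Z_\varphi)$ has expectation at most $2m^{-87}$, and $\varphi$ is thin with probability at least $3/4$. Likewise, a point with $A_U(z)>3\beta$ lies outside $Z_\varphi$ with probability at most $1/d$. So $\varphi$ is counted by $Y$ with probability at least $3/4-N/d\ge1/2$. Since $U^\kappa$ has measure at least $\gamma^\kappa$, the claim follows.

Markov's inequality now gives $P[B_\kappa]\le2(8m^{-74})^\kappa$. These bounds sum to at most $m^{-70}$.

Suppose that no $B_\kappa$ occurs. For every large $U$, the $\kappa$-th largest of the numbers $A_U(z_t)$ is then at most $3\sqrt{2\ln d/\kappa}$. Thus, for every $T$,
$$\sum_{t\in T}A_U(z_t)\le6\sqrt{2|T|\ln d}\le9\sqrt{|T|\ln d}\ .$$
If the set in (4) were large, it would violate this inequality. □

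A *program* reads at most $N$ points $z_1,z_2,\dots$ once. It has a fixed start state $v_0$, and its state $v_t$ is a function of $t$, $v_{t-1}$ and $z_t$. We do not bound the number of its states.

**Definition 4 (Capped Likelihood Ratios).** For a program and a state $v$ with $P[v_t=v]>0$, we define functions $L_t(v),\ell_t(v)$ on $\mathcal G$ and a set $U_t(v)\subseteq\mathcal G$. Let $L_0(v_0)=\ell_0(v_0)=1$. For $t\ge1$, let
$$L_t(v)=\mathbb E_P\big[\ell_{t-1}(v_{t-1})\cdot(1+a_{z_t})\ \big|\ v_t=v\big]\ ,$$
$$U_t(v)=\{f:\ L_t(v)(f)>m\},\qquad\ell_t(v)=L_t(v)\cdot(1-1_{U_t(v)})\ .$$
The program *overflows for $f$ at time $t$* if $t$ is the first time with $f\in U_t(v_t)$.

Clearly $0\le\ell_t(v)\le m$ and $\ell_t(v)\le L_t(v)\le(1+\rho)m\le3m$. By induction on $t$, the number $L_t(v)(f)\cdot P[v_t=v]$ is the probability under $P_f$ of reaching $v$ at time $t$ without an earlier overflow for $f$. Consequently,
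$$P_f[v_t=v,\text{ no overflow for $f$ up to time }t]\le m\cdot P[v_t=v]\ ,\tag{5}$$
$$P_f[v_t=v,\text{ overflow for $f$ at time }t]\le3m\cdot1_{U_t(v)}(f)\cdot P[v_t=v]\ .\tag{6}$$

The next lemma shows that few targets cause an overflow. Its proof follows the computation backwards and finds that fewer than $k$ examples matter. Charging a factor $1+\rho$ for each of them would give a likelihood ratio of $e^{\rho k}$, and hence a memory bound proportional to $1/\rho$. Keeping their actual values lets us use (4), which gives $e^{O(\rho\sqrt{k\ln d})}$ and a bound proportional to $1/\rho^2$.

The difficulty is that keeping an example destroys the independence needed to count the examples that matter. We therefore keep a random half of them at double strength and count the other half.

**Lemma 4.** *For every program, every time $t_*\ge1$ and every state $v$ with $P[v_{t_*}=v]\ge2^{-2pb}/d$,*
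$$\mu(U_{t_*}(v))\le5m^{-10}+4m^2\cdot P\big[(z_1,\dots,z_{t_*})\text{ is not typical}\ \big|\ v_{t_*}=v\big]\ .$$

*Proof.* Write $U=U_{t_*}(v)$, and let $\pi$ be the conditional probability in the statement. Draw $z_1,\dots,z_{t_*}$ from $P$ conditioned on $v_{t_*}=v$.

We define random functions $u_{t_*},\dots,u_0$ on $\mathcal G$, starting from $u_{t_*}=1_U$. Given $u_t$, let $w_t=\ell_{t-1}(v_{t-1})\cdot u_t$. Call position $t$ *active* if $|\langle w_t,a_{z_t}\rangle|>\gamma$. Choose a multiplier $g_t:\mathcal G\to[0,5]$ as follows.

- If $t$ is not active, let $g_t=1$.
- If $t$ is active and $k<8\ln d$, let $g_t=1+\rho$ and call $t$ *blind*.
- If $t$ is active and $k\ge8\ln d$, toss a fresh fair coin. On heads, let $g_t=1$ and call $t$ *blind*. On tails, let $g_t=\max\{0,1+2a_{z_t}\}$ and call $t$ *kept*.

Then put $u_{t-1}=\min\{u_tg_t,\ m/2\}$.

Every $u_t$ vanishes outside $U$, and we have $0\le u_t\le m/2$ and $0\le w_t\le m^2/2$. At an active position, the mean of $g_t$ over the coin (if there is one) is at least $1+a_{z_t}$.

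**Claim 1:** The probability that at least $k$ positions are active is at most $2/d$.

Consider the $k$ largest active positions, which are the first ones we meet. If $k<8\ln d$, all of them are blind. Otherwise the probability that they exist and fewer than $k/4$ of them are blind is at most $e^{-k/8}\le1/d$, by Hoeffding's inequality for the first $k$ coins. It remains to bound the probability that at least $k/4$ of them are blind.

Fix a set $T$ of $k$ positions and a subset $K\subseteq T$ with $|T\setminus K|\ge k/4$. There are at most $(2N)^k$ such pairs. Let $u_t^{T,K}$ be the function that the recursion produces if we treat the positions in $K$ as kept, those in $T\setminus K$ as blind, and all others as inactive. It depends on the sample only through $(z_i)_{i\in K}$. Let $H_{T,K}$ be the event that
$$\big|\big\langle\ell_{t-1}(v_{t-1})\,u_t^{T,K},\ a_{z_t}\big\rangle\big|>\gamma\qquad\text{for all }t\in T\setminus K\ .$$
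If $T$ consists of the $k$ largest active positions and $K$ of the kept ones among them, then $H_{T,K}$ occurs.

We bound $H_{T,K}$ under the unconditioned measure $P$, with the set $U$ fixed. First expose $(z_i)_{i\in K}$, and then the other points from left to right. For $t\in T\setminus K$, the function $\ell_{t-1}(v_{t-1})u_t^{T,K}$ is determined before $z_t$ is exposed, and it is bounded by $m^2/2$. By (2), the inequality for $t$ has conditional probability at most
$$\frac{\rho^2(m^2/2)^2}{d\gamma^2}\le m^{-72}\ .$$
Hence $P[H_{T,K}]\le m^{-18k}$. The union of all these events has probability at most $(2m^{-17})^k\le d^{-k/8}$. By (3) and the assumption on $v$, its probability conditioned on $v_{t_*}=v$ is at most $1/d$. This proves Claim 1.

**Claim 2:** If the sample is typical and fewer than $k$ positions are active, then $\mu\{u_tg_t>m/2\}\le\gamma$ for every $t$.

We have $u_tg_t\le\prod_{i\ge t}g_i$. If $k<8\ln d$, this product is at most $e^{\rho k}\le\exp(3\rho\sqrt{k\ln d})\le m/2$. Otherwise it is at most $\exp(2\sum_{i\in K}a_{z_i})$, where $K$ is the set of kept positions $i\ge t$. Since $|K|<k$, the claim follows from (4) and (3).

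**Claim 3:** The random variables $Y_t=\langle L_t(v_t),u_t\rangle$ satisfy
$$\mathbb E[Y_t]\le\mathbb E[Y_{t-1}]+\gamma+2m^2\cdot\mathbb E\big[\mu\{u_tg_t>m/2\}\big]\ .$$

Condition on $v_t$, on $z_{t+1},\dots,z_{t_*}$, and on the coins tossed at positions after $t$. These data determine $u_t$ and $v_{t_*}$. Given them, the pair $(v_{t-1},z_t)$ is distributed as under $P$ conditioned on $v_t$ alone. The definition of $L_t$ therefore gives
$$\mathbb E[Y_t]=\mathbb E\,\langle w_t,1+a_{z_t}\rangle\ .$$
At an inactive position, $\langle w_t,1+a_{z_t}\rangle\le\langle w_t,g_t\rangle+\gamma$. At an active position, $\langle w_t,1+a_{z_t}\rangle$ is at most the mean of $\langle w_t,g_t\rangle$ over the coin. Thus
$$\mathbb E[Y_t]\le\gamma+\mathbb E\,\langle\ell_{t-1}(v_{t-1}),u_tg_t\rangle\ .$$
The function $u_tg_t-u_{t-1}$ has values in $[0,2m]$ and vanishes where $u_tg_t\le m/2$. Since $\ell_{t-1}\le\min\{m,L_{t-1}\}$, Claim 3 follows.

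By the definition of $U$, we have $Y_{t_*}\ge m\,\mu(U)$. On the other hand, $Y_0=\langle1,u_0\rangle\le(m/2)\,\mu(U)$. Summing Claim 3 over $t$ and using Claims 1 and 2, we obtain
$$\frac m2\,\mu(U)\le N\gamma+2m^2N\left(\gamma+\frac2d+\pi\right)\ .$$
As $N\le m$, this gives $\mu(U)\le2\gamma+4m^2(\gamma+2/d+\pi)\le5m^{-10}+4m^2\pi$. □

### 4.3 Proof of the Main Results

We return to the learner of Theorem 4. If $\rho\le1/N$, then the likelihood ratio of the whole sample is at most $(1+\rho)^N\le e\le m$, and the theorem is trivial. So we assume $\rho>1/N$. Then $p\le10^{-9}N^2\log^2d\le m^3$.

Let $s_{j,t}$ be the state of the learner after $t$ examples of pass $j$. Thus $s_{1,0}$ is the initial state and $s_{j+1,0}=s_{j,N}$. Write
$$S_{j,t}=(s_{1,t},\dots,s_{j,t})\ .$$
For $1\le j\le p$, $0\le r<N$ and a $j$-tuple $\sigma$ of states, let $\Pi(j,r,\sigma)$ be the following program. It starts in $\sigma$, reads $z_{r+1},\dots,z_N$, and updates its $i$-th coordinate by the rules of pass $i$. On the actual sample, $\Pi(j,r,S_{j,r})$ is in state $S_{j,t}$ after reading $z_t$.

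The capped likelihood ratios of $\Pi(j,r,\sigma)$ are those of Definition 4 for the fixed start state $\sigma$. We say that the pair $(j,r)$ *fails at $t$* if $\Pi(j,r,S_{j,r})$, run on the actual sample, overflows for $f$ upon reading $z_t$.

**Lemma 5.** $\Pr_*[\text{some pair fails}]\le1/m$.

*Proof.* Order the pairs $(j,r)$ lexicographically. Fix $j$ and $r<t$. Let $F$ be the event that $(j,r)$ fails at $t$ and no earlier pair fails anywhere. There are at most $pN^2\le m^5$ triples $(j,r,t)$, so it suffices to show that $\Pr_*[F]\le18m^{-7}$.

Let $V=(S_{j,0},S_{j,r},S_{j,t})$, and let $(\sigma_0,\sigma_1,\sigma_2)$ be a value that $V$ takes. Let $\sigma_2'$ consist of the first $j-1$ coordinates of $\sigma_2$. Let $\sigma_0'$ consist of the last $j-1$ coordinates of $\sigma_0$; these are the end states of the first $j-1$ passes. Define three sets:

- $A_1$ consists of the $(z_1,\dots,z_r)$ that lead $\Pi(j,0,\sigma_0)$ to $\sigma_1$.
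- $A_2$ consists of the $(z_{r+1},\dots,z_t)$ that lead $\Pi(j,r,\sigma_1)$ to $\sigma_2$.
- $A_3$ consists of the $(z_{t+1},\dots,z_N)$ that lead $\Pi(j-1,t,\sigma_2')$ to $\sigma_0'$.

The first condition is void if $r=0$, and the third is void if $j=1$ or $t=N$. We have
$$\{V=(\sigma_0,\sigma_1,\sigma_2)\}=A_1\times A_2\times A_3\ .\tag{7}$$
The inclusion from left to right is clear. For the other one, take a sample in the product. Pass 1 starts in the first coordinate of $\sigma_0$. If pass $i\le j$ starts in the $i$-th coordinate of $\sigma_0$, then it visits the $i$-th coordinates of $\sigma_1$ and $\sigma_2$ at positions $r$ and $t$. If $i<j$, it also ends in coordinate $i+1$ of $\sigma_0$. Induction on $i$ proves (7).

Let $U(V)$ be the overflow set that Definition 4 assigns to the program $\Pi(j,r,S_{j,r})$ in state $S_{j,t}$ after $t-r$ steps. On the event $F$, the second of the three programs overflows at the end of its block. The first and the third, when present, do not overflow, because $(j,0)$ and $(j-1,t)$ are then earlier pairs.

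Under $P_f$ the three blocks are independent. We apply (5) to the outer blocks and (6) to the middle one. A void condition contributes the factor $1$. For every value $\nu$ of $V$, this yields
$$P_f[F,\ V=\nu]\le3m^3\cdot1_{U(\nu)}(f)\cdot P(A_1)P(A_2)P(A_3)=3m^3\cdot1_{U(\nu)}(f)\cdot P[V=\nu]\ .$$
Summing over $\nu$ and averaging over $f$, we get
$$\Pr\nolimits_*[F]\le3m^3\cdot\mathbb E_P\big[\mu(U(V))\big]\ .\tag{8}$$

Call a value of $V$ *light* if $P(A_2)<2^{-2pb}/d$. The set $A_2$ depends only on $(\sigma_1,\sigma_2)$, and there are at most $2^{2pb}$ such pairs. Each occurs with probability at most $P(A_2)$. So $V$ is light with probability at most $1/d$ under $P$.

To every other value we apply Lemma 4. By (7), the middle block conditioned on $V$ is distributed as $P$ conditioned on $A_2$. Hence the conditional probabilities in Lemma 4 average to at most the probability that the middle block is not typical. By Lemma 3, this is at most $m^{-70}$. Altogether,
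$$\mathbb E_P\big[\mu(U(V))\big]\le\frac1d+5m^{-10}+4m^{-68}\le6m^{-10}\ .$$
Now (8) gives $\Pr_*[F]\le18m^{-7}$. □

*Proof of Theorem 4.* Let $(e_1,\dots,e_p)$ be a value of $R$. By the induction used for (7), $R$ takes this value exactly when the sample leads $\Pi(p,0,(s_{1,0},e_1,\dots,e_{p-1}))$ to the state $(e_1,\dots,e_p)$. By (5),
$$P_f[R=(e_1,\dots,e_p),\ (p,0)\text{ does not fail}]\le m\cdot P[R=(e_1,\dots,e_p)]\ .$$
Multiply by $\mu(f)$, sum over $E$, and add the bound of Lemma 5. □

*Proof of Theorem 1.* Let $\mathcal G=\{f_1,\dots,f_d\}$ and $c$ witness the dimension, and let $\mu$ be uniform on $\mathcal G$. Let $\bar f$ be the average of the functions in $\mathcal G$. Put
$$P(x,y)=D(x)\,\frac{1+\delta y\bar f(x)}2,\qquad a_{(x,y)}(f)=\frac{\delta y\,(f(x)-\bar f(x))}{1+\delta y\bar f(x)}\ .$$
Then $P_f=(1+a(f))P$ is the distribution of a $\delta$-example for $f$. Since $\delta\le1/2$, we have $|a_z(f)|\le\rho$ for $\rho=4\delta\le2$.

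To check (2), take $w:\mathcal G\to\mathbb R$ and let $\omega\in\mathbb R^d$ have the entries $\omega_i=w(f_i)-\langle w,1\rangle$. These entries sum to zero, their squares sum to at most $d\langle w,w\rangle$, and
$$\mathbb E_{f\sim\mu}\big[w(f)(f-\bar f)\big]=\frac1d\sum_i\omega_if_i\ .$$
The correlation matrix $C=(\langle f_i,f_j\rangle_D)$ equals $cJ+(1-c)I+\Delta$. Here $J$ is the all-ones matrix, and the entries of $\Delta$ are at most $1/d$ in absolute value, so $\Delta$ has spectral norm at most $1$. Thus $\omega^\top C\omega\le3d\langle w,w\rangle$. Summing over $y$ first, we find
$$\mathbb E_{z\sim P}\langle w,a_z\rangle^2=\delta^2\,\mathbb E_{x\sim D}\left[\frac{\big(\frac1d\sum_i\omega_if_i(x)\big)^2}{1-\delta^2\bar f(x)^2}\right]\le\frac{4\delta^2}{3}\cdot\frac{\omega^\top C\omega}{d^2}\le\frac{\rho^2}d\langle w,w\rangle\ .$$
So the family is $(d,\rho)$-flat. Also $10^{-11}/\delta^2\le10^{-9}/\rho^2$, and Theorem 4 applies.

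For a deterministic learner, let $E$ consist of the pairs $(R,f)$ for which the hypothesis has error at most $\varepsilon$ for $f$. Distinct members of $\mathcal G$ disagree with probability more than $2\varepsilon$, so each hypothesis serves at most one of them. Hence $\Pr_0[(R,f)\in E]\le1/d$, and the success probability for a random target in $\mathcal G$ is at most $2d^{-1/100}$. By averaging, the same holds for a randomized learner. Some target does no better than the average. □

*Proof of Corollary 1.* Let $\mu$ be uniform on the $2^n$ parities, let $P$ be uniform on $\{0,1\}^n\times\{\pm1\}$, and let $a_{(x,y)}(f)=\delta yf(x)$. The parities are orthonormal, so (2) holds with equality for $d=2^n$ and $\rho=\delta$. Apply Theorem 4 to the event that the output equals $f$, which has probability at most $2^{-n}$ under $\Pr_0$. The upper bound is (1) with $\varepsilon=1/4$. It uses $O(n/\delta^2)\le2^{n/100}$ examples. □

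*Proof of Theorem 2.* Lemma 1 shows that 1 implies 2. Part 1 of Lemma 2 shows that 2 implies 3. Condition 3 implies condition 4 with $\alpha=1$.

Assume 4. We may take $\alpha\le1$. Write the bound on $pb$ as $Q\,\delta^{-2+\alpha}$, where $2\le Q\le\mathrm{poly}(n,1/\varepsilon)$. Choose $\delta=Q^{-1/\alpha}\le1/2$. The learner for this $\delta$ has $pb\le\delta^{-2}$ and $N\le\mathrm{poly}(n,1/\varepsilon)$.

Let $d=\mathrm{SQDim}^*_{\mathcal F_n,D_n}(2\varepsilon)$. If $d\ge d_0$, then $10^{-11}\log^2d\ge1$ and $2d^{-1/100}<2/3$, so Theorem 1 forces $N>d^{1/100}$. Therefore
$$d\le\max\{d_0,N^{100}\}\le\mathrm{poly}(n,1/\varepsilon)\ .\tag{9}$$
This is condition 1. □

*Proof of Theorem 3.* Again 3 implies 4. If 4 holds for a distribution-free learner, then (9) holds with the same bound for every $D$.

Conversely, let the integer $d\le\mathrm{poly}(n,1/\varepsilon)$ bound $\mathrm{SQDim}^*_{\mathcal F_n,D}(\varepsilon/2)$ for all $D$, and let $\tau$ be the corresponding tolerance from Lemma 1. The learner stores the instances of its first $O(\log|\mathcal F_n|/\tau^2)$ examples. This takes $\mathrm{poly}(n,1/\varepsilon)$ bits, whatever the value of $\delta$. With probability at least $9/10$, their empirical correlation matrix $\hat C$ is entrywise within $\tau$ of the true one. On the remaining examples, the learner runs the algorithm of Lemma 1 by means of part 1 of Lemma 2. Neither step needs further knowledge of $D$. This establishes condition 3. □

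Our lower bound is optimal for the product $pb$, and for parities the optimum is attained with a single pass. We do not know whether, in the presence of noise, many passes can reduce the memory for parities to $O(n^2/(p\delta^2))$. The fixed order enters the proof through the product structure (7). Learners that choose the order of each pass, or that have random access to the sample, are not covered.
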